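# On the minimax regret for experts with a hidden index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when each expert has an unobserved index in $\mathbb R^d$ and each round turns the indices into losses through its own link function. For linear links, this is the low-rank experts problem, where the regret is of order $\sqrt T$ however many experts there are. We determine what happens for nonlinear links. For monotone single-index links of smoothness $\beta$, the minimax regret is of order $T^{\max\{1/2,\,1-2\beta/(d+1)\}}$. In particular, the ReLU link already rules out the rate $\sqrt T$ when $d\ge4$. We also obtain the minimax rates for convex, quasi-convex and general Hölder links. All rates are exact up to constants, except in at most one critical dimension per class, where a logarithmic gap remains. They are attained by a nested exponential weights strategy whose cost per round is nearly linear in the number of experts.

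## 1 Introduction

Online learning with losses that have a low-dimensional structure has been studied actively over the last decade, see e.g. [14, 15, 17, 9, 3, 11]. With $N$ experts and $T$ rounds, exponentially weighted aggregation (EWA) has regret $O(\sqrt{T\log N})$, which is optimal in the worst case [7]. However, a large pool of experts is often driven by a few factors. One would then like the regret to depend on the number of factors, even when they are never observed.

Hazan, Koren, Livni and Mansour [15] raised the general question of which structures an online learner can exploit without being given them. They treated the linear case, in which the loss of expert $i$ at round $t$ is $\langle v_t,\theta_i\rangle$ for hidden vectors in $\mathbb R^d$, and proved a bound $O(d\sqrt T)$ that is free of $N$. Koren and Livni [17] improved it to $\sqrt{dT}$ up to a logarithmic factor.

Much less is known once a link function is present. Suppose that the loss is $h_t(\langle v_t,\theta_i\rangle)$ with $h_t$ monotone, or $f_t(\theta_i)$ with $f_t$ convex or smooth. To our knowledge, the best published bound that is free of $N$ comes from the covering algorithm of Cohen and Mannor [9]. For Lipschitz links it gives $\widetilde O(T^{(d+1)/(d+2)})$. This never reaches $\sqrt T$, and it does not improve with monotonicity, convexity or further smoothness, because linear links already produce covering numbers of the largest possible order.

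In this paper we find the optimal rates. When the number of experts is unrestricted, they are as follows.

| Links | Rate is $\sqrt T$ when | Rate above this threshold |
|---|---|---|
| monotone single-index, smoothness $\beta$ | $d<4\beta-1$ | $T^{1-2\beta/(d+1)}$ |
| convex or quasi-convex, Lipschitz | $d<3$ | $T^{(d-1)/(d+1)}$ |
| general, smoothness $\beta$ | $d<2\beta$ | $T^{1-\beta/d}$ |

At the threshold itself, the rate lies between $\sqrt T$ and $\sqrt T\log T$. If the indices were observed, EWA on a grid would give $O(\sqrt{T\log T})$ in every case. Hiding the indices thus has a polynomial price, which is absent from the linear model. For quasi-convex and for general smooth links, we also find the dependence on $N$.

Our strategy combines several known devices. Exponential weights are stacked across scales as in algorithmic chaining [6, 12, 2]. An expert is encoded by the rounds in which it departs from a default, as in [4], and these rounds are subsampled as in the fractional covers of [1, 5]. Losses are corrected as in the Prod algorithm [8]. The analysis uses a variant of the eluder dimension [18], for which we prove bounds without logarithmic factors.

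The lower bounds hide the best expert by successive halving, as in [14, 9]. The difficulty with single-index links is that one half-space cannot in general penalize all the discarded experts. We overcome it by ordering a lattice at all scales at once, so that a *random* half-space penalizes each of them sufficiently.

Section 2 describes the model and the strategy. Section 3 gives a general regret bound, and Section 4 gives the minimax rates. Section 5 lists what remains open. The proofs are collected in Section 6.

## 2 Hidden-index setting

### 2.1 Setting

There are $N\ge2$ experts. At each round $t\in\{1,\dots,T\}$:

- the learner chooses a probability vector $\mu_t$ on $\{1,\dots,N\}$;
- the vector $\ell_t\in[0,1]^N$ is revealed, and the learner loses $\langle\mu_t,\ell_t\rangle$.

The regret is
$$\mathcal R=\sum_{t=1}^T\langle\mu_t,\ell_t\rangle-\min_i\sum_{t=1}^T\ell_t(i).$$
Let $B^d$ be the Euclidean unit ball and let $\mathcal F$ be a class of functions from $B^d$ to $[0,1]$, called links.

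**Assumption 1.** *There exist $\theta_1,\dots,\theta_N\in B^d$ and $f_1,\dots,f_T\in\mathcal F$ such that $\ell_t(i)=f_t(\theta_i)$ for all $i$ and $t$.*

The learner knows $\mathcal F$, but sees neither the indices $\theta_i$ nor the links $f_t$. The minimax regret is
$$V(\mathcal F,N,T)=\inf\sup\mathbb E\,\mathcal R,$$
where the infimum is over randomized learners and the supremum is over loss sequences satisfying Assumption 1.

For $\beta>0$, put $m=\lceil\beta\rceil-1$. A function is *$\beta$-smooth* if its partial derivatives of order at most $m$ are bounded by $1$, and those of order $m$ are $(\beta-m)$-Hölder with constant $1$. We consider four classes:

- $\mathcal S_\beta$: the functions $x\mapsto h(\langle v,x\rangle)$, where $|v|=1$ and $h:[-1,1]\to[0,1]$ is nondecreasing and $\beta$-smooth;
- $\mathcal C$: the convex $1$-Lipschitz links;
- $\mathcal Q$: the $1$-Lipschitz links with convex sublevel sets;
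- $\mathcal H_\beta$: all $\beta$-smooth links.

**Remark 1.** For $\mathcal S_\beta$, the loss matrix has rank at most $d$ before an unknown monotone map is applied to each column. A model of this kind is used for matrix completion in [13]. Matrices generated by general smooth links are known as latent variable models, see e.g. [19].

Throughout, $K=\min\{T,\log_2N\}$, and for $p>0$,
$$\Phi_p(K)=\begin{cases}1,&p<2,\\ \log(2K),&p=2,\\ K^{1/2-1/p},&p>2.\end{cases}$$
The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on the class of links.

### 2.2 A randomized strategy

The strategy groups together experts whose losses have been similar so far. It maintains a tree with levels $0,\dots,J+1$, whose nodes at each level partition the experts. The root contains all experts and the leaves are the singletons. Nodes at different levels are regarded as distinct even if they are equal as sets. Each node $D$ other than the root has a weight $w(D)$.

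Given $p>0$, let $\alpha_j=4^{-j/(p+2)}$, and let $J$ be the least positive integer with $\alpha_J^{-p}\ge K$. The learning rates are
$$\eta_j=\frac{2^j}{\sqrt T}\quad(0\le j\le J),\qquad \eta_{J+1}=\begin{cases}\eta_J,&\log_2N\le T,\\ \log N,&\log_2N>T.\end{cases}$$
For $y\le M$, define
$$\Gamma_j(y,M)=M-\frac1{\eta_j}\log\big(1+\eta_j(M-y)\big).$$

---

**Algorithm 1. Nested EWA with random splitting**

**Input.** The horizon $T$ and parameters $p>0$, $\kappa\in(0,1]$.

**Initialization.** Each level $1,\dots,J$ has one node, of weight $1$. Each leaf has weight $1/N$. Set $\Lambda(i)=0$ for all $i$.

**Loop.** For $t=1,\dots,T$:

**i (Predict).** At the leaves put $\Psi(\{i\})=\Lambda(i)$. For a node $D$ of level $j-1$ put
$$\Psi(D)=-\frac1{\eta_j}\log\sum_{D'\text{ child of }D}w(D')e^{-\eta_j\Psi(D')}.$$
Let $\mu_t$ be the law of the leaf reached from the root by moving from each node $D$ of level $j-1$ to its child $D'$ with probability $w(D')e^{-\eta_j(\Psi(D')-\Psi(D))}$.

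**ii (Charge).** Observe $\ell_t$. Let $M_t^j(i)$ be the largest loss in the level-$j$ node containing $i$, and let $g_t^j(i)=M_t^j(i)-\ell_t(i)$. For each $i$ compute
$$y_{J+1}=\ell_t(i),\qquad y_{j-1}=\Gamma_j\big(y_j,M_t^{j-1}(i)\big)\quad(j=J+1,\dots,1),$$
and add $\tilde\ell_t(i)=y_0$ to $\Lambda(i)$.

**iii (Split).** Draw $U_t$ uniformly on $(0,1)$. For $1\le j\le J$ put $a_t^j=\sqrt{U_t}/\eta_j$ and $\lambda_t^j=\frac12\min\{1,(\alpha_j/a_t^j)^4\}$. Give each expert the symbols
$$\sigma_t^j(i)=\begin{cases}0,&g_t^j(i)<a_t^j,\\ 1+\Big\lfloor\dfrac{g_t^j(i)-a_t^j}{\kappa a_t^j}\Big\rfloor,&\text{otherwise.}\end{cases}$$
Split each node of level $j$ according to $(\sigma_t^1,\dots,\sigma_t^j)$. A part whose last symbol is $\sigma$ receives the weight of the old node multiplied by $q_t^j(\sigma)$, where
$$q_t^j(0)=1-\lambda_t^j,\qquad q_t^j(\sigma)=\frac{\lambda_t^j}{\sigma(\sigma+1)}\quad(\sigma\ge1).$$

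---

The algorithm never estimates the indices or the links. Step **iii** separates an expert from the worst member of its node when their gap exceeds a random threshold. The geometry of $\mathcal F$ enters only in the analysis, where it limits how often this can happen.

## 3 Regret bounds

**Definition 1.** An *$(\alpha,\kappa)$-eluder sequence* of length $n$ for $\mathcal F$ consists of points $x_0,\dots,x_n\in B^d$, links $f_1,\dots,f_n\in\mathcal F$ and numbers $a_1,\dots,a_n\ge\alpha$ such that, for each $s\ge1$,
$$f_s(x_s)\ge\max_{r<s}f_s(x_r)+a_s,\qquad \max_{r<s}f_s(x_r)-\min_{r<s}f_s(x_r)\le\kappa a_s.$$

**Assumption 2.** *There are $A,p>0$ and $\kappa\in(0,1]$ such that, for every $\alpha\in(0,1]$, each $(\alpha,\kappa)$-eluder sequence for $\mathcal F$ has length at most $A\alpha^{-p}$.*

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R\le C\sqrt T\,\Phi_p(K),$$
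*where $C$ depends only on $A$, $p$ and $\kappa$.*

**Remark 2.** We have $J=O(\log 2K)$. A round takes $O(JN)$ evaluations of elementary functions and $J$ sorts of $N$ items. Replacing $\mu_t$ by its mean over $U_1,\dots,U_{t-1}$ gives a deterministic, though less efficient, learner with the same bound on every sequence. Our rates therefore also hold against adaptive adversaries.

The next result identifies $p$ for our classes.

**Proposition 2.** *Assumption 2 holds, with $A$ and $\kappa$ depending only on $d$ and $\beta$,*

*(a) for $\mathcal C$ and $\mathcal Q$, with $p=(d+1)/2$;*

*(b) for $\mathcal S_\beta$, with $p=(d+1)/(2\beta)$;*

*(c) for $\mathcal H_\beta$, with $p=d/\beta$.*

Both propositions are proved in Section 6.

## 4 Minimax rates

### 4.1 Single-index links

**Theorem 1.** *Let $d\ge1$, $\beta>0$ and $p=(d+1)/(2\beta)$. For all $N$ and $T$,*
$$c\big(\sqrt T+K^{1-1/p}\big)\le V(\mathcal S_\beta,N,T)\le C\sqrt T\,\Phi_p(K).$$
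*In particular, if $N\ge2^T$ and $d+1\ne4\beta$, then*
$$V(\mathcal S_\beta,N,T)\asymp T^{\max\{1/2,\;1-2\beta/(d+1)\}}.$$

**Remark 3.** The bound $K^{1-1/p}$ uses only links of the form $h(u)=c(u-u_0)_+^\beta$, so knowing the shape of the link does not help. The obstacle is its flat part. Indeed, suppose that all slopes of all the $h_t$ lie in $[c_0,1]$ for a known $c_0>0$. Then Algorithm 1 has regret $O(\sqrt T)$ in every fixed dimension, even though the links are unknown and change at each round. See the end of the proof of Proposition 2(b).

### 4.2 Convex and quasi-convex links

**Theorem 2.** *If $d\ne3$, then*
$$V(\mathcal Q,N,T)\asymp\sqrt T\,K^{\max\{0,\;1/2-2/(d+1)\}}\quad\text{for all }N\text{ and }T,$$
$$V(\mathcal C,N,T)\asymp T^{\max\{1/2,\;(d-1)/(d+1)\}}\quad\text{for }N\ge2^T.$$
*If $d=3$, both quantities lie between $c\sqrt T$ and $C\sqrt T\log(2K)$.*

Thus, for $d\ge4$ and an unrestricted number of experts, a single ReLU per round is as hard as an arbitrary quasi-convex Lipschitz loss.

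### 4.3 General smooth links

**Theorem 3.** *If $d\ne2\beta$, then for all $N$ and $T$,*
$$V(\mathcal H_\beta,N,T)\asymp\sqrt T\,K^{\max\{0,\;1/2-\beta/d\}}.$$
*If $d=2\beta$, this quantity lies between $c\sqrt T$ and $C\sqrt T\log(2K)$.*

**Remark 4.** The gain over EWA is not confined to $N\ge2^T$. In all three theorems, the upper bound lowers the power of $\log N$ strictly below $1/2$.

## 5 Discussion and Conclusion

We have determined the minimax regret exponent for experts with a hidden index under single-index, convex, quasi-convex and Hölder links. In each case, the rate $\sqrt T$ of the linear model persists below a critical dimension and fails above it.

Some questions remain open. In the critical dimensions, our bounds differ by a factor $\log(2K)$. For $\mathcal S_\beta$ and $\mathcal C$ above the critical dimension, we do not know the exact dependence on $N$ when $\log N$ is much smaller than $T$. Finally, we have not tried to optimize the dependence of the constants on $d$.

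## 6 Proofs

### 6.1 Proof of Proposition 1

The value of $\Psi$ at the root is initially $0$. We follow it through one round, and then bound its final value.

**Step 1: charging raises the root value by at least $\langle\mu_t,\ell_t\rangle$.** For a node $D$, let $M(D)$ be the largest loss in $D$, and let $\bar\ell(D)$ be the mean loss under $\mu_t$ conditioned on $D$. If $D$ has level $j$ and ancestors $D_0,\dots,D_{j-1}$, put
$$G_D=\Gamma_1(\cdot,M(D_0))\circ\dots\circ\Gamma_j(\cdot,M(D_{j-1})).$$
At the root, $G_D$ is the identity. On $(-\infty,M]$, the map $\Gamma_j(\cdot,M)$ is smooth, increasing and convex, has slope at most $1$, and satisfies $y\le\Gamma_j(y,M)\le M$. The maxima do not decrease towards the root. Hence $G_D$ is well defined on $(-\infty,M(D)]$, with $0\le G_D'\le1$ and $G_D''\ge0$.

Let $\Delta(D)$ be the increase of $\Psi(D)$ caused by step **ii**. We claim that $\Delta(D)\ge G_D(\bar\ell(D))$. At the leaves, this is an equality.

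Let $D$ have level $j-1$, and suppose that the claim holds for its children. Let $\mathbb E_{D'}$ denote the mean over a child drawn as in step **i**. Then
$$e^{-\eta_j\Delta(D)}=\mathbb E_{D'}\,e^{-\eta_j\Delta(D')}\le\mathbb E_{D'}\,H(\bar\ell(D')),\qquad H(y)=e^{-\eta_jG_D(\Gamma_j(y,M(D)))}.$$
The function $H$ is concave. To see this, put $u=1+\eta_j(M(D)-y)$ and $\psi(s)=-\eta_jG_D(M(D)-s/\eta_j)$. Then $H=e^{\psi(\log u)}$, with $0\le\psi'\le1$ and $\psi''\le0$, so that
$$\frac{d^2H}{du^2}=\frac{H}{u^2}\big(\psi''+\psi'^2-\psi'\big)\le0.$$
Jensen's inequality gives $\Delta(D)\ge G_D(\Gamma_j(\bar\ell(D),M(D)))\ge G_D(\bar\ell(D))$. This proves the claim, which we apply at the root.

**Step 2: splitting does not lower the root value.** We show that $\Psi_{\rm new}(E)\ge\Psi_{\rm old}(D)$ whenever the new node $E$ is a part of the old node $D$ of the same level. At level $J$ this holds because $E$ has a subset of the leaves of $D$.

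Now let $D$ have level $j-1<J$. Each child of $E$ is determined by an old child $D'$ of $D$ and a symbol $\sigma$. By induction, and because $\sum_\sigma q_t^j(\sigma)=1$,
$$e^{-\eta_j\Psi_{\rm new}(E)}\le\sum_{D'}\sum_\sigma w(D')q_t^j(\sigma)e^{-\eta_j\Psi_{\rm old}(D')}=e^{-\eta_j\Psi_{\rm old}(D)}.$$

From now on, fix a best expert $i$ and drop it from the notation. For a child $D'$ of $D$ at level $j$, we have $\Psi(D)\le\Psi(D')+\eta_j^{-1}\log(1/w(D'))$. We apply this along the path to $i$ in the final tree. Together with Steps 1 and 2, this yields
$$\mathcal R\le\sum_{t=1}^T(\tilde\ell_t-\ell_t)+\sum_{j=1}^J\frac{W_j}{\eta_j}+\frac{\log N}{\eta_{J+1}},\qquad W_j=\sum_{t=1}^T\log\frac1{q_t^j(\sigma_t^j)}.\tag{1}$$

**Step 3: the size of the correction.** Put $\pi_t^j=\min\{1,(\eta_jg_t^j)^2\}$ for $0\le j\le J$. We claim that
$$\tilde\ell_t-\ell_t\le2\sum_{j=0}^J\frac{\pi_t^j}{\eta_j}+e_t,\qquad e_t=\min\Big\{\frac{\sqrt{\pi_t^J}}{\eta_J},\ \frac{\eta_{J+1}\pi_t^J}{\eta_J^2}\Big\}.\tag{2}$$
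We have $1\ge g_t^0\ge\dots\ge g_t^J$, and $\ell_t\le y_j\le M_t^j$ for $j\le J$. The inequality $u-\log(1+u)\le u^2/2$, valid for $u\ge0$, gives
$$y_{j-1}-y_j\le\tfrac12\eta_j(g_t^{j-1})^2.\tag{3}$$
If $j\le J$ and $\eta_{j-1}g_t^{j-1}\le1$, the right side equals $\pi_t^{j-1}/\eta_{j-1}$.

Suppose first that $\eta_jg_t^j\le1$ for all $j\le J$. Then $g_t^J=\sqrt{\pi_t^J}/\eta_J$, and so $y_J-y_{J+1}\le e_t$. Summing (3) over $j\le J$ gives (2).

Otherwise, let $k$ be the least level with $\eta_kg_t^k>1$. Since $\eta_0\le1$, we have $k\ge1$, and
$$y_k-\ell_t\le g_t^k\le g_t^{k-1}\le\frac1{\eta_{k-1}}=\frac{2\pi_t^k}{\eta_k}.$$
Summing (3) over $j\le k$ again gives (2).

**Step 4: counting the nonzero symbols.** Fix $1\le j\le J$ and put $b_j=\alpha_j^{-p}=T\eta_j^2\alpha_j^2$. Call round $t$ *active* if $\sigma_t^j\ge1$. Its *height* is then
$$\hat a_t=a_t^j\big(1+\kappa(\sigma_t^j-1)\big)\in[a_t^j,1].$$
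Let $i_t$ be an expert with the largest loss in the level-$j$ node of $i$ before the split. After an active round, every member of the new node of $i$ has a gap in $[\hat a_t,\hat a_t+\kappa a_t^j)$. This applies to $i$, and to $i_{t'}$ for all $t'>t$.

List the active rounds of height at least $\alpha$ in *reverse* order of time. With $x_0=\theta_i$, the points $\theta_{i_t}$, the links $f_t$ and the heights $\hat a_t$ form an $(\alpha,\kappa)$-eluder sequence. Hence
$$\#\{t\text{ active}:\hat a_t\ge\alpha\}\le A\alpha^{-p}\qquad(0<\alpha\le1).\tag{4}$$

Given the past, round $t$ is active with probability $\pi_t^j$. Moreover $\mathbb P(a_t^j<\alpha_j)\le b_j/T$. By (4),
$$\mathbb E\sum_t\pi_t^j=\mathbb E\,\#\{t\text{ active}\}\le(1+A)b_j.\tag{5}$$

We turn to $W_j$. An inactive round contributes at most $2\lambda_t^j$. In an active round $\sigma_t^j\le\hat a_t/(\kappa a_t^j)$, so the contribution is at most
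$$\log\frac4{\kappa^2}+6\log_+\frac{\hat a_t}{\alpha_j}+2\log_+\frac{\alpha_j}{a_t^j}.$$
Since $(\alpha_j/a_t^j)^2=b_j/(TU_t)$, integration over $U_t$ gives
$$\mathbb E[2\lambda_t^j]\le\frac{2b_j}T,\qquad\mathbb E\Big[2\log_+\frac{\alpha_j}{a_t^j}\Big]\le\frac{b_j}T.$$
By (4) again,
$$\sum_{t\text{ active}}\log_+\frac{\hat a_t}{\alpha_j}\le\int_{\alpha_j}^1A\alpha^{-p}\,\frac{d\alpha}\alpha\le\frac{Ab_j}p.$$
Combining these estimates with (5), we obtain $\mathbb EW_j\le Cb_j$.

**Step 5: conclusion.** Level $0$ contributes at most $2T\eta_0=2\sqrt T$ to the sum of (2) over $t$. By the choice of $J$, we have $K\le b_J\le4K$.

If $\log_2N\le T$, the second term in the definition of $e_t$, together with (5), gives
$$\frac{\log N}{\eta_{J+1}}+\mathbb E\sum_te_t\le\frac{Cb_J}{\eta_J}.$$
If $\log_2N>T$, then $b_J\ge T$. The first term in the definition of $e_t$ and the Cauchy–Schwarz inequality bound the same quantity by
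$$1+\frac{\sqrt{T(1+A)b_J}}{\eta_J}\le1+\frac{Cb_J}{\eta_J}.$$
In both cases, (1) and (2) lead to
$$\mathbb E\,\mathcal R\le3\sqrt T+C\sum_{j=1}^J\frac{b_j}{\eta_j}=3\sqrt T+C\sqrt T\sum_{j=1}^Jb_j^{1/2-1/p}.$$
The sequence $(b_j)$ is geometric and increasing, so the last sum is at most $C\Phi_p(K)$. ∎

### 6.2 Proof of Proposition 2

We first state two volume estimates. The use of caps on a unit neighbourhood in the first one is classical in convex approximation, see [10].

**Lemma 1.** *Let $0<\rho\le1$. If each of $n$ points of $B^d$ is at distance at least $\rho$ from the convex hull of its predecessors, then $n\le C\rho^{-(d+1)/2}$.*

*Proof.* Call the points $x_s$. Choose a unit vector $v_s$ with $\langle v_s,x_s-x_r\rangle\ge\rho$ for all $r<s$. The cap
$$\{x\in x_s+B^d:\langle v_s,x-x_s\rangle>1-\rho\}$$
misses $x_r+B^d$ for every $r<s$. These caps are therefore disjoint subsets of $2B^d$. Up to a null set, each contains a cone of height $\rho$ and base radius $\sqrt\rho$, whose volume is $c\rho^{(d+1)/2}$. ∎

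**Lemma 2.** *Let $R\ge1$. Suppose that $\phi_s,\omega_s\in\mathbb R^e$, $1\le s\le n$, satisfy $|\phi_s|\le1$, $|\omega_s|\le R$, $\langle\omega_s,\phi_s\rangle\ge3$, and $|\langle\omega_s,\phi_r\rangle|\le1$ for $r<s$. Then $n\le C_e\log R$.*

*Proof.* Let $Z_s$ be the convex hull of $R^{-1}B^e$ and $\pm\phi_1,\dots,\pm\phi_s$. The form $\langle\omega_s,\cdot\rangle$ is at most $1$ on $Z_{s-1}$, and at least $1$ on $(\phi_s+Z_{s-1})/2\subset Z_s$. Hence $\operatorname{vol}Z_s\ge(1+2^{-e})\operatorname{vol}Z_{s-1}$. As $Z_n\subset B^e$, we get $(1+2^{-e})^n\le R^e$. ∎

In each of the three cases, consider an $(\alpha,\kappa)$-eluder sequence of length $n$.

**(a)** Take $\kappa=1$. On the convex hull of $x_0,\dots,x_{s-1}$, a quasi-convex $f_s$ is at most $\max_{r<s}f_s(x_r)$. Since $f_s$ is $1$-Lipschitz, $x_s$ is at distance at least $\alpha$ from this hull. Lemma 1 applies.

**(b)** Write $f_s=h_s(\langle v_s,\cdot\rangle)$. Let $[l_s,u_s]$ be the smallest interval containing $\langle v_s,x_r\rangle$ for all $r<s$, and put $\rho_s=\langle v_s,x_s\rangle-u_s$. By monotonicity, $\rho_s>0$ and
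$$h_s(u_s+\rho_s)-h_s(u_s)\ge a_s,\qquad h_s(u_s)-h_s(l_s)\le\kappa a_s.$$
Call $s$ *narrow* if $u_s-l_s\le\rho_s/3$, and *wide* otherwise.

Smoothness always gives $\rho_s\ge\alpha^{\max\{1,1/\beta\}}$. We apply Lemma 2 to the narrow indices, with $\phi_s=(x_s-x_0)/2$ and $\omega_s=6v_s/\rho_s$. It shows that there are at most $C\log(2/\alpha)$ of them.

Let $s$ be wide, and let $P$ be the Taylor polynomial of degree $m$ of $h_s-h_s(u_s)$ at $u_s$. Its error is at most $\rho_s^\beta$ on $[u_s-\rho_s/3,u_s+\rho_s]$. By monotonicity, $|P|\le\kappa a_s+\rho_s^\beta$ on $[u_s-\rho_s/3,u_s]$. By rescaling and equivalence of norms on polynomials of degree at most $m$, there is $C_\beta\ge1$ such that
$$a_s\le|P(u_s+\rho_s)|+\rho_s^\beta\le C_\beta(\kappa a_s+\rho_s^\beta)+\rho_s^\beta.$$
Choose $\kappa=1/(2C_\beta)$. Then $\rho_s\ge c\alpha^{1/\beta}$. The point $x_s$ is at distance at least $\rho_s$ from the hull of its predecessors. By Lemma 1, there are at most $C\alpha^{-(d+1)/(2\beta)}$ wide indices. This proves (b).

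For the links of Remark 3, take $\kappa=c_0/3$. Then $u_s-l_s\le a_s/3\le\rho_s/3$, so every index is narrow, and Assumption 2 holds with $p=1$.

**(c)** Applying Lemma 2 separately in each small cube would lose a logarithm. We avoid this loss by showing that few cubes can hold many points.

Take $\kappa=1/6$. Let $P_s$ be the Taylor polynomial of degree $m$ at $x_s$ of
$$\alpha\,\frac{f_s-f_s(x_0)}{f_s(x_s)-f_s(x_0)}.$$
The denominator is at least $a_s\ge\alpha$. Write $\|\cdot\|_Q$ for the supremum norm on $Q$. For some $C_0\ge1$,
$$P_s(x_s)=\alpha,\qquad|P_s(x_r)|\le\kappa\alpha+C_0|x_r-x_s|_\infty^\beta\quad(r<s),\qquad\|P_s\|_{[-1,1]^d}\le C_0.\tag{6}$$

Let $\delta$ be the largest number of the form $2^{1-L}$, with $L$ an integer, such that $C_0\delta^\beta\le\kappa\alpha$. Then $\delta^\beta\asymp\alpha$. For $0\le j\le L$, partition $[-1,1]^d$ into nested dyadic cubes of side $2^j\delta$, called cubes of level $j$. Let $Q_j(s)$ be the one containing $x_s$. By (6), there is $C_1\ge C_0$ such that
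$$|P_s(x_r)|\le C_1(2^j\delta)^\beta\quad\text{whenever }r\le s\text{ and }x_r\in Q_j(s).\tag{7}$$
The *type* of $s$ is the least $k$ with $\|P_s\|_{Q_k(s)}\le2C_1(2^k\delta)^\beta$. It exists because $k=L$ qualifies.

*A cube $Q$ of level $0$ contains at most $C(k+1)$ points of type $k$.* For such a point $x_s$, we have $\|P_s\|_Q\le C2^{\beta k}\alpha$. By (6), $|P_s|\le\alpha/3$ at the earlier points in $Q$. Rescale $Q$ to the unit cube. Let $\phi_s$ be the vector of monomials of degree at most $m$ at $x_s$, divided by a fixed constant so that $|\phi_s|\le1$. Let $\omega_s$ be the corresponding coefficient vector of $3P_s/\alpha$. Lemma 2 applies with $R=C2^{\beta k}$.

*Few cubes contain points of large type.* By equivalence of norms, the gradient of a polynomial $P$ of degree at most $m$ on a cube $Q$ is at most $C\|P\|_Q$ divided by the side of $Q$. So there is an integer $\nu=\nu(d,m)\ge1$ such that $|P|\ge\|P\|_Q/2$ throughout one of the $2^{\nu d}$ equal dyadic subcubes of $Q$.

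Let $\nu\le j<k$, and let $Q$ be a cube of level $j$ that contains points of type $k$. Let $x_s$ be the last of them. By the definition of the type, $\|P_s\|_Q>2C_1(2^j\delta)^\beta$. By (7), $|P_s|<\|P_s\|_Q/2$ at all points of type $k$ in $Q$. Thus one subcube of level $j-\nu$ contains no such point.

We use this for $j=\nu,2\nu,\dots$. For $k\ge1$, the points of type $k$ occupy at most $2^{Ld}(1-2^{-\nu d})^{\lfloor(k-1)/\nu\rfloor}$ cubes of level $0$. Therefore
$$n\le C2^{Ld}\Big(1+\sum_{k\ge1}(k+1)(1-2^{-\nu d})^{\lfloor(k-1)/\nu\rfloor}\Big)\le C\alpha^{-d/\beta}.\qquad∎$$

### 6.3 Two adversaries

Part (b) of the next lemma is a version of the branching argument of [14].

**Lemma 3.** *Let $1\le k\le K$ be an integer, let $x_1,\dots,x_{k+1}\in B^d$, and let $\gamma>0$. Suppose that $0\in\mathcal F$.*

*(a) Suppose that for each $t\le k$ there is a random link $f_t\in\mathcal F$ such that $f_t(x_r)=0$ for $r>t$, and $\mathbb Ef_t(x_r)\ge\gamma$ for $r\le t$. Then $V(\mathcal F,N,T)\ge\gamma k/2$.*

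*(b) Suppose that for each $s\le k$ there are $f_s^+,f_s^-\in\mathcal F$ with $f_s^+(x_r)=\gamma\mathbf 1\{r\le s\}$ and $f_s^-(x_r)=\gamma\mathbf 1\{r\ne s\}$ for all $r$. Then $V(\mathcal F,N,T)\ge\gamma\sqrt{kT}/4$.*

*Proof.* We give a random loss sequence on which every learner has large expected regret. Label $2^k$ experts by $\{0,1\}^k$, and make the remaining experts copies of these. Given $\xi\in\{0,1\}^k$, let $\tau(i)$ be the first coordinate at which $i$ differs from $\xi$, with $\tau(\xi)=k+1$. Put $\theta_i=x_{\tau(i)}$. Unused rounds receive the zero link.

(a) Draw $\xi$ uniformly, and draw $f_1,\dots,f_k$ independently of $\xi$ and of each other. Since $f_t$ vanishes at $x_r$ for $r>t$, the vector $\ell_t$ is determined by $f_t$ and $\xi_1,\dots,\xi_t$. Given $(\xi_s,f_s)_{s<t}$, every expert satisfies $\tau(i)\le t$ with probability at least $1/2$. So the learner's expected loss is at least $\gamma/2$ in each of the first $k$ rounds. Expert $\xi$ loses nothing.

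(b) Use $k$ blocks of $n=\lfloor T/k\rfloor$ rounds, and draw an independent fair bit $\varepsilon_t$ in each round. Let $\xi_s$ be a majority bit of block $s$. At a round $t$ of block $s$, an expert $i$ that agrees with $\xi$ in the first $s-1$ coordinates loses $\gamma\mathbf 1\{i_s\ne\varepsilon_t\}$. All other experts lose $\gamma$. These losses equal $f_s^+(\theta_i)$ if $\varepsilon_t=\xi_s$, and $f_s^-(\theta_i)$ otherwise, so Assumption 1 holds.

The learner's expected loss is at least $\gamma n/2$ per block. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Hence the expected loss of $\xi$ is at most $\gamma(n/2-\sqrt{n/8})$ per block. We conclude with $n\ge T/(2k)$. ∎

Apply (b) with $k=1$, two opposite unit vectors $\pm v$ as points, and the links $(1\pm\langle v,x\rangle)/4$. These links belong to all four classes. For each class, it follows that
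$$V(\mathcal F,N,T)\ge\sqrt T/8.\tag{8}$$

### 6.4 An ordering at all scales

**Lemma 4.** *For every $k\ge1$ there are $x_1,\dots,x_{k+1}\in B^d$ with the following properties.*

*(i) Each $x_s$, $s\le k$, is at distance at least $ck^{-2/(d+1)}$ from the convex hull of $x_{s+1},\dots,x_{k+1}$.*

*(ii) The hypothesis of Lemma 3(a) holds for $\mathcal S_\beta$ with $\gamma=ck^{-2\beta/(d+1)}$. The links used are zero or of the form $c(\langle v,x\rangle-u_0)_+^\beta$.*

*Proof.* Let $n=\lceil(2k+2)^{1/(d+1)}\rceil$ and $L=\lceil\log_2n\rceil$. Consider the lattice
$$X=\{(y,z):y\in\{1,\dots,n\}^{d-1},\ z\in\{1,\dots,n^2\}\}.$$
We map it into $B^d$ by
$$\iota(y,z)=\frac1{2d}\Big(\frac yn,\ \frac{|y|^2+z}{n^2}\Big).$$
For $P=(y,z)\in X$ and $0\le l\le L$, define the *cut*
$$\chi_{P,l}(y',z')=4^l+z-z'-|y'-y|^2.$$
Expanding the square shows that this is an affine function of $\iota(y',z')$, whose gradient has norm of order $n^2$.

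*Keys.* For $1\le j\le L$, introduce $d$ linear forms
$$u_{j,0}(y,z)=\frac z{4^j},\qquad u_{j,e}(y,z)=\frac z{4^j}+\frac{y_e}{2^j}\quad(1\le e\le d-1).$$
We use randomly shifted grids, in the manner of [16]. Put $R_j=8dj^2$, and draw shifts $s_{j,e}$ uniformly in $[0,R_j)$. Define
$$\operatorname{key}_j(P)=\Big(\Big\lfloor\frac{u_{j,e}(P)+s_{j,e}}{R_j}\Big\rfloor\Big)_{0\le e<d}.$$
Call $P$ *good* if none of these integer parts, for any $j$ and $e$, changes when $2$ is added to $u_{j,e}(P)$. A point fails to be good with probability at most $\sum_j2d/R_j<1/2$. We can therefore fix shifts for which at least $n^{d+1}/2\ge k+1$ points are good.

Order the good points lexicographically by $(\operatorname{key}_L,\dots,\operatorname{key}_1,z,y)$. Let $P_1,\dots,P_{k+1}$ be the first $k+1$ of them, and put $x_s=\iota(P_s)$.

*Cuts respect the keys.* Let $P=(y,z)$ be good, and suppose that $\chi_{P,l}(P')>0$ for some $P'=(y',z')\in X$. For $j\ge\max\{l,1\}$,
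$$\frac{z'-z}{4^j}<1-\frac{|y'-y|^2}{4^j}.$$
Since $1-a^2+a\le5/4$ for every real $a$, it follows that $u_{j,e}(P')<u_{j,e}(P)+2$ for all $e$. As $P$ is good,
$$\operatorname{key}_j(P')\le\operatorname{key}_j(P)\ \text{ coordinatewise, for }\max\{l,1\}\le j\le L.\tag{9}$$
If $l=0$, integrality also gives $z'+|y'-y|^2\le z$, so that $z'<z$ or $P'=P$. Hence $\chi_{P_s,0}$ equals $1$ at $P_s$ and is nonpositive at all later points. Dividing by the norm of its gradient proves (i).

*Covering the earlier points.* Fix $t\le k$. For $1\le l\le L$, let $G_l$ consist of the points $P_s$, $s\le t$, for which $l$ is the largest level at which the keys of $P_s$ and $P_{t+1}$ differ. Let $G_0$ consist of those whose keys all agree with the keys of $P_{t+1}$.

If $P\in G_l$, then $\chi_{P,l}(P_r)\le0$ for all $r>t$. For $l=0$ this was just shown. For $l\ge1$, the vector $(\operatorname{key}_L,\dots,\operatorname{key}_l)$ is lexicographically strictly smaller at $P$ than at $P_{t+1}$. By (9), the same holds at every point where the cut is positive. Such a point cannot be $P_r$ with $r>t$.

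For $l<L$, the points of $G_l$ share the same key at level $l+1$. Thus, on $G_l$, the coordinate $z$ varies by at most $R_{l+1}4^{l+1}$, and each $y_e$ varies by at most $2R_{l+1}2^{l+1}$. The same bounds hold for $l=L$, with $R_{L+1}=8d(L+1)^2$, because $n\le2^L$.

Consequently, $G_l$ can be partitioned into at most $C(l+1)^{2d}$ nonempty pieces, within each of which
$$|z-z'|\le4^l/4,\qquad|y-y'|^2\le4^l/4.$$
Choose one point $P$ in each piece. Its cut $\chi_{P,l}$ is at least $4^l/2$ on that piece, and nonpositive at $P_{t+1},\dots,P_{k+1}$.

*The random link.* Divide each chosen cut by the norm of its gradient, and write the result as $\langle v,x\rangle-u_0$ with $|v|=1$. It takes both positive and nonpositive values on $B^d$, so $|u_0|\le1$. Hence $c(\langle v,x\rangle-u_0)_+^\beta$ belongs to $\mathcal S_\beta$ when $c$ is small enough. This link vanishes at $x_r$ for $r>t$. On its piece, it is at least $c'(4^l/n^2)^\beta$.

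Let $f_t$ equal each link of level $l$ with probability $4^{-\beta l}/Z$, where
$$Z=\sum_{l\ge0}C(l+1)^{2d}4^{-\beta l}<\infty,$$
and let $f_t=0$ with the remaining probability. Every $P_s$ with $s\le t$ lies in some piece. Therefore $\mathbb Ef_t(x_s)\ge c'n^{-2\beta}/Z$, which proves (ii). ∎

### 6.5 Proofs of Theorems 1, 2 and 3

All the upper bounds follow from Propositions 1 and 2, and all the lower bounds of order $\sqrt T$ follow from (8). For the remaining bounds, take $k=\lfloor K\rfloor$.

**Theorem 1.** Lemmas 3(a) and 4(ii) give $V(\mathcal S_\beta,N,T)\ge cK^{1-2\beta/(d+1)}$. When $N\ge2^T$ we have $K=T$, and the second statement follows. ∎

**Theorem 2.** For $\beta=1$, the links of Lemma 4(ii) are convex and $1$-Lipschitz. Lemma 3(a) then gives $V(\mathcal C,N,T)\ge cK^{(d-1)/(d+1)}$.

For $\mathcal Q$, take the points of Lemma 4, and let $\gamma=ck^{-2/(d+1)}\le1$ be the distance bound in (i). Put
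$$f_s^+(x)=\min\big\{\gamma,\operatorname{dist}(x,\operatorname{conv}\{x_r:r>s\})\big\},\qquad f_s^-(x)=\min\{\gamma,|x-x_s|\}.$$
These links are quasi-convex and $1$-Lipschitz. By (i), they take the values required in Lemma 3(b). Hence $V(\mathcal Q,N,T)\ge c\sqrt T\,K^{1/2-2/(d+1)}$. ∎

**Theorem 3.** Choose $k+1$ points of $B^d$ at mutual distance at least $\delta=ck^{-1/d}\le1$. Fix an infinitely differentiable $\varphi:\mathbb R^d\to[0,1]$, supported in $B^d/4$, with $\varphi(0)=1$. The functions $\varphi((x-x_r)/\delta)$ have supports at mutual distance at least $\delta/2$. So, for a small enough $c'>0$,
$$x\mapsto c'\delta^\beta\sum_{r\in S}\varphi\Big(\frac{x-x_r}\delta\Big)$$
belongs to $\mathcal H_\beta$ for every $S\subset\{1,\dots,k+1\}$. Lemma 3(b), with $\gamma=c'\delta^\beta$, gives $V(\mathcal H_\beta,N,T)\ge c\sqrt T\,K^{1/2-\beta/d}$. ∎
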